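\documentclass[11pt,a4paper,fleqn,leqno]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,lmodern}
\newcommand{\sneg}{\mathord{\sim}}
\newcommand{\B}{\Box}
\newcommand{\D}{\Diamond}
\renewcommand{\labelenumi}{(\roman{enumi})}

\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\title{\bf Smallest models in Belnapian propositional dynamic logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{small}
\paragraph{Abstract.} Sedl\'ar's filtration argument gives every satisfiable formula of the four-valued dynamic logic $\mathbf{BPDL}$ a model with at most $4^k$ states, where $k$ is the size of its Fischer--Ladner closure. We prove that this bound is optimal up to a constant factor, and that so is the bound $2^k$ for classical $\mathbf{PDL}$. For iteration-free $\mathbf{BPDL}$ formulas the bound can be lowered. The worst case is then $4^k/\sqrt{k}$, up to a polylogarithmic factor in $k$, for countermodels to global consequence, and $4^{k-(2+o(1))k/\log_2 k}$ for satisfiability.
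\end{small}

\section{Introduction}
Filtration is the usual way to show that a logic of programs has small models. Given a formula of propositional dynamic logic $\mathbf{PDL}$, one collects the formulas relevant to it into its Fischer--Ladner closure and identifies states that agree on all of them \cite{FL}. If the closure has $k$ members, at most $2^k$ states remain. Sedl\'ar \cite{Sed} extends the argument to $\mathbf{BPDL}$, the dynamic version of Odintsov and Wansing's modal logic $\mathbf{BK}$ \cite{OW}. Here a state may make a formula true, false, both or neither, and the bound becomes $4^k$. His decision procedure searches the models up to that size.

The count looks wasteful. The value of a conjunction is fixed by the values of its conjuncts. A subformula may matter only through its truth, or only through its falsity. Even when many combinations of values are consistent, a model need not realise them. To come within a constant factor of $4^k$, a formula has to get two bits out of almost every member of its closure, which leaves only a bounded number of members to say what is to be done with those bits.

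This article shows that such formulas exist, and that they need iteration. Among inputs whose closure has at most $k$ members, the worst cases are as follows.
\begin{itemize}
\item The smallest model of a satisfiable $\mathbf{BPDL}$ formula has $\Theta(4^k)$ states. One atomic formula and one atomic program suffice. The same construction gives $\Theta(2^k)$ for $\mathbf{PDL}$ (Section \ref{sec:iter}).
\item If global consequence fails between iteration-free formulas, the smallest countermodel has between $4^k/(\sqrt{k}\,(\log k)^{O(1)})$ and $O(4^k/\sqrt{k})$ states (Section \ref{sec:global}).
\item The smallest model of a satisfiable iteration-free formula has $4^{k-(2+o(1))k/\log k}$ states (Section \ref{sec:local}).
\end{itemize}
Logarithms are to base $2$. The last two lower bounds hold already for $\mathbf{BK}$, with a number of atoms that grows with $k$. All bounds concern the size of the closure, in which a repeated subformula counts once. The definitions are recalled in Section \ref{sec:bpdl}.

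Exponential lower bounds on model size are well known. They are obtained by describing binary trees or counters \cite[Ch.~6]{BRV}, and L\"uck \cite{Lueck} studies them systematically for fragments of $\mathbf{CTL}$. The usual constructions spend several subformulas on each bit, so they do not reach the base of the filtration bound. We know of no earlier lower bound within a constant factor of that bound, for either $\mathbf{BPDL}$ or $\mathbf{PDL}$.

Several of our tools are borrowed. A chain of $n$ modalities is commonly used to compare successive configurations of a machine, as in \cite{SC}. In a branching model such a chain is a shift register that may lose its ones, and we cannot afford the formulas that would forbid this. We therefore design a counter that gains nothing from losses. It finds its place in the register by means of the synchronising codes of Gilbert and Levenshtein (see \cite{Gil,Bla}). Enumeration of words with constant auxiliary memory, on machines without losses, is studied by Amarilli et al.\ \cite{Ama}. Our other two lower bounds detect losses by counting ones, as Berger's codes do \cite{Ber}. The upper bound for global consequence keeps only irreducible states, as in residual automata \cite{DLT}, and counts them by a version of Kleitman's bound on union-free families \cite{Kle}.

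\section{$\mathbf{BPDL}$ and filtration}\label{sec:bpdl}
Programs and formulas are built from atomic programs $b$ and atomic formulas (atoms) $p$:
\begin{align*}
\alpha &::= b \mid \alpha;\alpha \mid \alpha\cup\alpha \mid \alpha^{*} \mid \phi?\\
\phi &::= p \mid \bot \mid \sneg\phi \mid \phi\land\phi \mid \phi\lor\phi \mid \phi\to\phi \mid [\alpha]\phi \mid \langle\alpha\rangle\phi.
\end{align*}
We write $\neg\phi$ for $\phi\to\bot$ and $\alpha^{+}$ for $\alpha;\alpha^{*}$, and use $\top$ and $\leftrightarrow$ as usual. A formula is \emph{iteration-free} if ${}^{*}$ does not occur in it.

\begin{definition}[\cite{Sed}]
A \emph{model} $\mathcal{M}=\langle S,R,V^{+},V^{-}\rangle$ has a non-empty set $S$ of states, a relation $R_b$ on $S$ for each $b$, and sets $V^{+}(p)$ and $V^{-}(p)$ of states at which $p$ is \emph{true} and \emph{false}, respectively. These two sets are arbitrary. Moreover:
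\begin{enumerate}
\item $\bot$ is never true and always false, and $\sneg$ exchanges truth and falsity;
\item the truth conditions for $\land,\lor,\to,[\alpha],\langle\alpha\rangle$ are the classical ones;
\item $\phi\land\psi$ is false iff some conjunct is false, $\phi\lor\psi$ is false iff both disjuncts are, and $\phi\to\psi$ is false iff $\phi$ is true and $\psi$ is false;
\item $[\alpha]\phi$ is false iff $\phi$ is false at some $\alpha$-successor, and $\langle\alpha\rangle\phi$ is false iff $\phi$ is false at all $\alpha$-successors;
\item the operators $;$, $\cup$, ${}^{*}$ denote composition, union and reflexive transitive closure, and $\phi?$ denotes the identity on the states where $\phi$ is true.
\end{enumerate}
\end{definition}

These are the standard models of \cite{Sed}. The \emph{value} of a formula at a state records whether it is true and whether it is false. We use `holds' to mean `is true'. Note that $\neg\phi$ holds iff $\phi$ does not. A formula is \emph{satisfiable} if it holds at some state of some model. A \emph{countermodel} to the global consequence $\Gamma\models^{g}\phi$ is a model in which every member of $\Gamma$ holds everywhere and $\phi$ does not hold everywhere.

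\begin{definition}[\cite{Sed}]
The \emph{closure} $FL(\Gamma)$ is the least superset of $\Gamma$ closed under subformulas, under the rules
\begin{align*}
[\psi?]\chi &\mapsto \psi, & [\alpha\cup\beta]\chi &\mapsto [\alpha]\chi,\ [\beta]\chi,\\
[\alpha;\beta]\chi &\mapsto [\alpha][\beta]\chi, & [\alpha^{*}]\chi &\mapsto [\alpha][\alpha^{*}]\chi,
\end{align*}
and under the same rules for diamonds.
\end{definition}

\begin{theorem}[{\cite[Section 4]{Sed}}]\label{thm:sed}
Every satisfiable $\phi$ has a model with at most $4^{|FL(\phi)|}$ states.
\end{theorem}

Our lower bounds use a single atomic program $a$. We write $\D$ and $\B$ for $\langle a\rangle$ and $[a]$. Formulas with no other modalities are $\mathbf{BK}$ formulas, and their closure is their set of subformulas. Successors and paths refer to $R_a$ unless another program is named. We identify a formula with the function that is $1$ where it holds and $0$ elsewhere. For an atom $p$ put
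\[ X^p_i=\D^i p, \qquad Y^p_i=\neg\sneg\D^i p. \]
We omit the superscript when the atom is $p$. The $2n+2$ bits with $i\le n$ are just the values of the $n+1$ formulas $p,\D p,\dots,\D^n p$.

\begin{lemma}[Shift Lemma]\label{lem:shift}\leavevmode
\begin{enumerate}
\item Along every path $s_0,s_1,\dots$ in every model, $X_i(s_{t+j})\le X_{i+j}(s_t)$ and $Y_i(s_{t+j})\le Y_{i+j}(s_t)$.
\item Let the states of a frame be labelled by bits $\xi_0,\dots,\xi_n,\eta_0,\dots,\eta_{n'}$. Suppose that every state has a successor and that every edge from $s$ to $s'$ is a \emph{shift}, meaning that $\xi_i(s')=\xi_{i+1}(s)$ for $i<n$ and $\eta_i(s')=\eta_{i+1}(s)$ for $i<n'$. Then some valuation of $p$ gives $X_i=\xi_i$ for $i\le n$ and $Y_i=\eta_i$ for $i\le n'$.
\end{enumerate}
\end{lemma}
\begin{proof}
$X_{i+1}$ holds iff $X_i$ holds at some successor. By the falsity condition for diamonds, the same goes for $Y_{i+1}$ and $Y_i$. This gives (i). For (ii), make $p$ true where $\xi_0=1$ and false where $\eta_0=0$, and use induction on $i$.
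\end{proof}

\section{Iteration}\label{sec:iter}
In this section we construct a formula whose closure has $n+O(1)$ members and whose models have $\Omega(4^n)$ states. Fix $n\ge16$ and put
\[ L=\lceil\log n\rceil+1,\qquad h=n-L+1. \]
Thus $2n\le 2^L<4n$. Write $x,y,x',y'$ for $X_0,Y_0,X_n,Y_n$.

We view a path $(s_t)$ as a computation on a circular tape with cells $1,\dots,n$ and two tracks, $X$ and $Y$. Cell numbers are taken modulo $n$. At time $t$ the head is on cell $t$, and cell $t+i$ contains $X_i(s_t)$ and $Y_i(s_t)$, for $1\le i\le n$. The step into $s_t$ \emph{reads} the bits $x(s_t),y(s_t)$ from cell $t$ and \emph{writes} $x'(s_t),y'(s_t)$ into it. By the Shift Lemma, a bit read is at most the bit that the cell contained, and no bit in any other cell increases. So the tape behaves as expected, except that any $1$ may turn into $0$ at any step.

A \emph{run} is a set of $L$ cyclically consecutive cells that all contain $1$ on track $X$. Let
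\[ \mu=\langle(X_h?;a)^{*}\rangle[a^{*}]X_h. \]
A state satisfying $X_h$ has a successor. So if $\mu$ holds at $s$, then $X_h$ holds throughout some infinite path from $s$, and $X_h(s)=\dots=X_n(s)=1$. In other words,
\begin{equation}\label{eq:mu}
\text{if $\mu$ holds, then a run ends at the head.}
\end{equation}

We will keep track $X$ in a form in which this test reveals the position of the head.

\begin{definition}
A word $U\in\{0,1\}^n$, regarded as the content of track $X$, is a \emph{codeword} if the cells $h,\dots,n$ form a run, called the \emph{marker}, and there is no other run.
\end{definition}

Every codeword has $U_1=U_{n-L}=0$. Read words as binary numbers with cell $1$ least significant, and list the codewords as $C_0<C_1<\cdots$. Thus $C_0=0^{n-L}1^L$. Let $C_N$ be the first codeword with $1$ in cell $n-L-1$. Then $N$ is the number of ways to fill cells $2,\dots,n-L-2$ without creating a run. By the union bound, as in \cite{Bla},
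\begin{equation}\label{eq:N}
N\ge 2^{n-L-3}(1-n2^{-L})\ge 2^{n-L-4}>\frac{2^n}{64n}.
\end{equation}

Our program counts through all $2^n$ numbers on track $Y$ and moves to the next codeword at each overflow. Each increment takes $n$ steps, which recovers the factor $n$ lost in \eqref{eq:N}. Let $\kappa=(x'\leftrightarrow x)$, which says that the $X$-bit is copied, and define the one-step programs
\[ \{\theta\}=a;\theta?,\qquad \{\theta\}_0=\{\theta\land\neg y'\},\qquad \{\theta\}_1=\{\theta\land y'\}. \]
Three programs operate the counter on track $Y$:
\begin{align*}
\mathsf{inc}&=\{\kappa\land y\}_0^{*};\ \{\kappa\}_1;\ \{\kappa\land(y'\leftrightarrow y)\}^{*};\ \mu?\\
\mathsf{full}&=\{\kappa\land y\}_0^{+};\ \mu?\\
\mathsf{clear}&=\{\kappa\}_0^{+};\ \mu?
\end{align*}
When track $Y$ is empty, it can measure $L$ steps: we write a single $1$ and wait until it appears as $Y_h$. Four \emph{timed} programs do this:
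\begin{align*}
\mathsf{init}&=\{x'\}_1;\ \{x'\}_0^{*};\ Y_h?\\
\mathsf{block}&=\{\neg x'\}_1;\ \{x\land\neg x'\}_0^{*};\ Y_h?\\
\mathsf{flip}&=\{x'\}_1;\ \{\kappa\}_0^{*};\ \{\neg x'\}_0;\ \{\kappa\}_0^{*};\ Y_h?\\
\mathsf{top}&=\{\kappa\land x\}_1;\ \{\kappa\}_0^{*};\ Y_h?
\end{align*}
Finally, let
\begin{align*}
\mathsf{next}&=\{\neg x'\}_0;\ (\{x\land\neg x'\}_0\cup\mathsf{block})^{*};\ \mathsf{flip};\ \{\kappa\}_0^{*};\ \mu?\\
\mathsf{stop}&=\{\kappa\}_0^{*};\ \mathsf{top};\ \{\kappa\}_0;\ \{\kappa\}_0;\ \mu?\\
\pi&=\mathsf{init};\ \mu?;\ \mathsf{clear};\ (\mathsf{inc}^{*};\mathsf{full};\mathsf{next};\mathsf{clear})^{*};\ \mathsf{stop}.
\end{align*}
The program $\mathsf{next}$ is a binary increment of track $X$ with two changes. Its carry may pass over a block $01^{L-1}$, since setting that zero would create a second run. Also, after setting a bit it must write a zero within $L-1$ steps, so it can never create one.

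We regard a program as a regular expression over $a$ and tests. An \emph{execution} consists of a word in its language and a path that takes one step for each $a$ and satisfies each test where it is met.

Let $\mathcal{B}_n$ have one state for each label $\xi_0,\dots,\xi_n,\eta_0,\dots,\eta_n$, with all shifts as edges. Add a second state $\infty$ with the all-ones label, an edge from the original all-ones state to $\infty$, and a loop at $\infty$. Give $p$ the valuation from Lemma \ref{lem:shift}(ii).

\begin{lemma}[Counter Lemma]\label{lem:counter}\leavevmode
\begin{enumerate}
\item In any model, an execution of $\pi$ from a state whose tape contains only zeros takes more than $4^n/64$ steps.
\item In $\mathcal{B}_n$, there is an execution of $\pi$ from the all-zero state.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:counter}.
\end{proof}

\begin{theorem}\label{thm:main}
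There is $c>0$ such that, for all sufficiently large $k$, some satisfiable formula $\phi$ with one atom, one atomic program and $|FL(\phi)|\le k$ has no model with fewer than $c\,4^k$ states.
\end{theorem}
\begin{proof}
Let $\zeta=\{\neg x'\}_0$ and
\[ \phi_n=[\zeta^{*}](\langle\zeta\rangle\top\land\langle\pi\rangle\top). \]
The all-zero state of $\mathcal{B}_n$ is its own unique $\zeta$-successor, so it satisfies $\phi_n$ by Lemma \ref{lem:counter}(ii).

Suppose that $\phi_n$ holds at a state of a finite model with state set $S$. Taking $n$ successive $\zeta$-steps, we reach a state whose tape contains only zeros and from which $\pi$ has an execution. As a regular expression, $\pi$ has the same shape for all $n$, so it has a finite automaton whose number $Q$ of states is independent of $n$. A shortest accepting path in the product of this automaton with the model repeats no pair of states. Hence some execution takes fewer than $Q|S|$ steps. By Lemma \ref{lem:counter}(i), $|S|>4^n/(64Q)$.

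It remains to count the closure. There is a formula $\Phi$, independent of $n$, from which $\phi_n$ results by a substitution $\sigma$ of $X_0,X_h,X_n,Y_0,Y_h,Y_n$ for six atoms. The set
\[ \{\sigma(\chi)\mid\chi\in FL(\Phi)\}\cup FL(\{X_0,X_h,X_n,Y_0,Y_h,Y_n\}) \]
contains $\phi_n$ and is closed under all closure rules. Its second part has $n+O(1)$ members. So $|FL(\phi_n)|\le n+c'$ for a constant $c'$, and we take $n=k-c'$.
\end{proof}

\begin{corollary}
There is $c>0$ such that, for all sufficiently large $k$, some satisfiable $\mathbf{PDL}$ formula whose closure has at most $k$ members has no model with fewer than $c\,2^k$ states.
\end{corollary}
\begin{proof}
Redefine $Y_i$ as $\D^i q$ for a second atom $q$. The Shift Lemma remains valid, with $q$ made true where $\eta_0=1$, and so does the rest of the argument. Now $\phi_n$ contains no $\sneg$, so its truth conditions are those of $\mathbf{PDL}$. Its closure has at most $2n+O(1)$ members.
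\end{proof}

Theorem \ref{thm:main} also shows that the additional truth values have a real cost. A $\mathbf{PDL}$ formula that needs $c\,4^k$ states has a closure of size at least $2k-O(1)$. So any translation of $\mathbf{BPDL}$ into $\mathbf{PDL}$ that preserves the size of smallest models must, in the worst case, double the closure up to an additive constant.

\section{Global consequence}\label{sec:global}
Global premises are used in \cite{Sed} to specify programs, for instance as default rules. We show that iteration-free premises and conclusions fall short of the filtration bound by a factor of about $\sqrt{k}$.

Let the \emph{length} of a formula be its number of symbols other than brackets. Call $\langle b\rangle\psi$ and $[b]\psi$, with $b$ atomic, \emph{$b$-formulas}. The two \emph{demands} of $\langle b\rangle\psi$ are $\psi$ and $\neg\sneg\psi$. Those of $[b]\psi$ are $\neg\psi$ and $\sneg\psi$. Whether a demand holds at a state depends only on the value of $\psi$ there.

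\begin{lemma}\label{lem:values}
Let $T$ be the closure of a set of iteration-free formulas.
\begin{enumerate}
\item Every closure rule leads from a member of $T$ to shorter formulas.
\item The value of a $b$-formula at $s$ is determined by which of its demands hold at some $b$-successor of $s$.
\item If a member of $T$ is neither an atom nor a $b$-formula for any $b$, then its value at $s$ is determined by the values at $s$ of shorter members of $T$.
\end{enumerate}
\end{lemma}
\begin{proof}
Items (i) and (ii), and (iii) for the connectives, are immediate from the definitions. The formulas $[\alpha\cup\beta]\chi$, $[\alpha;\beta]\chi$ and $[\psi?]\chi$ have the same values as $[\alpha]\chi\land[\beta]\chi$, $[\alpha][\beta]\chi$ and $\psi\to\chi$, respectively. Diamonds are dual.
\end{proof}

Up to the constant, the next lemma is a special case of Kleitman's bound \cite{Kle}. We give a short proof by Lubell's method \cite{Lub}.

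\begin{lemma}\label{lem:union}
Let $\mathcal{F}$ be a family of subsets of an $m$-element set, $m\ge1$. Suppose that each $A\in\mathcal{F}$ has an element $e(A)$ that lies in no member of $\mathcal{F}$ properly contained in $A$. Then $|\mathcal{F}|\le5\binom{m}{\lfloor m/2\rfloor}$.
\end{lemma}
\begin{proof}
Put $M=\binom{m}{\lfloor m/2\rfloor}$ and $u=\lceil m/3\rceil$. For $1\le i<u$ we have $\binom{m}{i-1}\le\frac12\binom{m}{i}$, so at most $2M$ sets have fewer than $u$ elements.

Order the ground set uniformly at random. For $A\in\mathcal{F}$ with $|A|\ge u$, consider the event that $A$ is an initial segment and $e(A)$ is among the first $u$ elements. Its probability is $\frac{u}{|A|}\binom{m}{|A|}^{-1}\ge\frac{1}{3M}$. If the events for two different members both occur, then these members are nested, say $A\subsetneq A'$, and $e(A')\in A$, which is impossible. So there are at most $3M$ members with $|A|\ge u$.
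\end{proof}

\begin{theorem}\label{thm:globalup}
Let $\Gamma\cup\{\phi\}$ be iteration-free with $|FL(\Gamma\cup\{\phi\})|\le k$. If $\Gamma\not\models^{g}\phi$, then there is a countermodel with at most $1+5\binom{2k}{k}=O(4^k/\sqrt{k})$ states.
\end{theorem}
\begin{proof}
Let $T$ be the closure, $\mathcal{M}$ a countermodel, and $s_0$ a state at which $\phi$ does not hold. Let $k_b$ be the number of $b$-formulas in $T$. We need only consider those $b$ with $k_b\ge1$. The $b$-formulas have at most $2k_b$ demands; let $\tau_b(s)$ be the set of those that hold at $s$ in $\mathcal{M}$. Call $\tau_b(s)$ \emph{irreducible} if it is not the union of the sets $\tau_b(s')$ properly contained in it. By induction on size, every $\tau_b(s)$ is a possibly empty union of irreducible sets. The irreducible sets satisfy the hypothesis of Lemma \ref{lem:union}.

Form $\mathcal{M}'$ by keeping $s_0$ and, for each $b$, one state for each irreducible set. Restrict the valuations. Put a $b$-edge from $s$ to $s'$ iff $\tau_b(s')\subseteq\tau_b(s'')$ for some $b$-successor $s''$ of $s$ in $\mathcal{M}$. Then the union of $\tau_b$ over the new $b$-successors of $s$ equals its union over the old ones. By Lemma \ref{lem:values} and induction on length, every member of $T$ keeps its value at every state of $\mathcal{M}'$. So $\mathcal{M}'$ is a countermodel.

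It has at most $1+5\sum_b\binom{2k_b}{k_b}$ states. The bound follows from $\sum_b k_b\le k$ and
\[ \binom{2i}{i}+\binom{2j}{j}\le\binom{2i}{i}\binom{2j}{j}\le\binom{2i+2j}{i+j}\qquad(i,j\ge1).\qedhere \]
\end{proof}

For the remaining lower bounds we need finite control. A \emph{controller} has a tuple $\vec c$ of fresh atoms as its memory, a tuple $\vec\iota$ of input formulas, and an update function $\delta(\vec c,\vec\iota)$ given by a Boolean circuit. Write the output bits $\delta_i$ as formulas using $\neg,\land,\lor$. Then
\[ \mathit{ctl}=\bigwedge_i\big((\delta_i\to\B c_i)\land(\neg\delta_i\to\B\neg c_i)\big) \]
says that every successor carries the updated memory. Since repeated subformulas count once, $\mathit{ctl}$ adds $O(1)$ subformulas per gate and per memory bit to those of the inputs. A conjunction $\mathit{start}$ of atoms $c_i$ and negations $\neg c_i$ specifies the initial memory.

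For an atom $q$, regard the pair $(X^q_i,Y^q_i)$ as a base-$4$ digit written in binary. Given $\ell$, the \emph{reading} of a state is the number whose digits, least significant first, are these pairs for $0\le i<\ell$.

\begin{lemma}[Clock Lemma]\label{lem:clock}
For $\ell\ge2$ there are $\mathbf{BK}$ formulas $\mathit{clk}$, $\mathit{start}$ and $\mathit{tick}$, with $\ell+O(\log\ell)$ subformulas in total, such that:
\begin{enumerate}
\item If $\mathit{clk}$ holds throughout an infinite path $s_0,s_1,\dots$ and $\mathit{start}$ holds at $s_0$, then the times at which $\mathit{tick}$ holds form an infinite arithmetic progression with difference $\ell4^\ell$. Moreover, the reading of $s_{v\ell}$ is $(v-1)\bmod4^\ell$ for all $v\ge1$.
\item Some valuation on the frame $0,1,2,\dots$, with edges from $t$ to $t+1$, makes $\mathit{clk}$ hold everywhere and $\mathit{start}$ hold at $0$.
\end{enumerate}
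\end{lemma}
\begin{proof}
See Appendix \ref{app:clock}.
\end{proof}

Let $n\ge3$. A \emph{configuration} is a pair of binary words of lengths $n$ and $n-1$. Its \emph{weight} is its number of ones. There are two \emph{moves}, where $\xi,\eta$ are bits and $u,w$ are words:
\[ \text{keep}:(\xi u,\eta w)\mapsto(u\xi,w\eta),\qquad \text{swap}:(\xi u,\eta w)\mapsto(u\eta,w\xi). \]
Both are bijections that preserve weight and the bitwise order. Let $H=(1^n,0^{n-1})$.

\begin{lemma}\label{lem:sort}
Every configuration of weight $n$ can be taken to $H$ in $n(n-1)$ moves. It can be reached from $H$ in exactly $m$ moves for all sufficiently large $m$.
\end{lemma}
\begin{proof}
View the words as two wheels. A move may exchange the contents of the two front cells, and then turns both wheels by one cell. As $n$ and $n-1$ are coprime, each cell of the first wheel meets each cell of the second in $n(n-1)$ moves. Swap exactly when $\xi=0$ and $\eta=1$. Then cells of the first wheel never decrease and cells of the second never increase. If the first wheel ended with a $0$, the second would end with a $1$. These two cells would have had these contents throughout, and would have been swapped when they met. So we end at $H$.

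The moves are permutations of a finite set, so every sequence of moves can be undone by another. Since keep fixes $H$, a sequence starting from $H$ can be padded to any greater length.
\end{proof}

\begin{theorem}\label{thm:globallow}
For all sufficiently large $k$ there are a set $\Gamma$ of $\mathbf{BK}$ formulas and a $\mathbf{BK}$ formula $\phi$ such that $|FL(\Gamma\cup\{\phi\})|\le k$, $\Gamma\not\models^{g}\phi$, and every countermodel has at least $4^k/(\sqrt{k}\,(\log k)^{O(1)})$ states.
\end{theorem}
\begin{proof}
Take the clock with $\ell=\lceil\log n\rceil$, so that $\ell4^\ell>n(n-1)$. Let $p$, $\mathit{home}$ and $\mathit{sort}$ be atoms not used by the clock. The configuration of a state is $(X_1\cdots X_n,\,Y_1\cdots Y_{n-1})$. Put
\begin{align*}
\mathit{keep}&=(X_n\leftrightarrow X_0)\land(Y_{n-1}\leftrightarrow Y_0),\\
\mathit{swap}&=(X_n\leftrightarrow Y_0)\land(Y_{n-1}\leftrightarrow X_0).
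\end{align*}
If one of these holds at a successor of $s$, then by the Shift Lemma the configuration of that successor is bitwise at most the result of the corresponding move on the configuration of $s$. Let $\phi=\neg(\mathit{home}\land\mathit{start})$, and let $\Gamma$ consist of $\mathit{clk}$ and
\begin{align}
&\D\mathit{keep}\land\D\mathit{swap},\label{ax:move}\\
&\mathit{home}\to\big(\neg Y_{n-1}\land\D(p\land\mathit{home})\big),\label{ax:home}\\
&\mathit{tick}\to\mathit{sort},\label{ax:tick}\\
&\mathit{sort}\to\big(\mathit{home}\lor\D((\mathit{keep}\lor\mathit{swap})\land\neg\mathit{tick}\land\mathit{sort})\big).\label{ax:sort}
\end{align}
The closure has at most $n+\ell+O(\log\ell)$ members.

\emph{A countermodel exists.} A state consists of a time $t\in\mathbb{N}$ and a label $\xi_0,\dots,\xi_n,\eta_0,\dots,\eta_{n-1}$ such that $(\xi_1\cdots\xi_n,\eta_1\cdots\eta_{n-1})$ has weight $n$. Its successors have time $t+1$ and carry the shifts of the label that perform the two moves. Interpret $p$ by Lemma \ref{lem:shift}(ii), and the clock atoms according to $t$ by Lemma \ref{lem:clock}(ii). All clock formulas then have the values they have at $t$ on the path.

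Let $\mathit{home}$ hold where the configuration is $H$. Let $\mathit{sort}$ hold at $s$ iff some path, possibly of length $0$, leads from $s$ to a $\mathit{home}$-state with no tick after its first state. Then \eqref{ax:move}, \eqref{ax:home} and \eqref{ax:sort} hold by construction. Formula \eqref{ax:tick} holds by Lemma \ref{lem:sort}, because ticks are more than $n(n-1)$ steps apart. Finally, $\phi$ fails at a $\mathit{home}$-state with time $0$.

\emph{Every countermodel is large.} Let $\mathit{home}\land\mathit{start}$ hold at $s_0$. Every finite path extends to an infinite one by \eqref{ax:move}, so Lemma \ref{lem:clock}(i) applies to all paths from $s_0$.

We claim that every state $s$ reachable from $s_0$ has weight at least $n$. A $\mathit{home}$-state satisfies $X_1,\dots,X_n$ by \eqref{ax:home}. From $s$, follow $\mathit{keep}$-successors until a tick occurs. There $\mathit{sort}$ holds. Continue along the successors supplied by \eqref{ax:sort} for as long as $\mathit{home}$ fails. This must end, since otherwise there would be no further tick. So we reach a $\mathit{home}$-state from $s$ without increasing the weight, which proves the claim.

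Following \eqref{ax:home} for $n$ steps from $s_0$, we reach a $\mathit{home}$-state at which $Y_1,\dots,Y_{n-1}$ all fail, by the Shift Lemma. Its configuration is $H$. Now take any configuration $A$ of weight $n$ and any number $0\le u<4^\ell$. Choose a large $v$ with $v-1\equiv u\pmod{4^\ell}$ and a sequence of $v\ell-n$ moves from $H$ to $A$. Follow this sequence using \eqref{ax:move}. The state reached has reading $u$. Its configuration is bitwise at most $A$, and so equals $A$ by the claim. Hence the number of states is at least
\[ \binom{2n-1}{n}4^\ell=\Omega(4^{n+\ell}/\sqrt{n}). \]
Given $k$, we can choose $n$ so that the closure has at most $k$ members and $n+\ell\ge k-O(\log\log k)$.
\end{proof}

\section{Iteration-free satisfiability}\label{sec:local}
Without global premises a larger saving is possible. A model needs many steps to branch out to nearly $4^k$ states, and each step makes some member of the closure irrelevant.

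\begin{lemma}\label{lem:localup}
Every satisfiable iteration-free $\phi$ with $|FL(\phi)|\le k$ has a model with at most $(k+1)\,4^{k-2k/\log(8k)}$ states.
\end{lemma}
\begin{proof}
Let $T_0=FL(\phi)$. Let $T_{d+1}$ be the closure of the set of all $\psi$ such that $[b]\psi$ or $\langle b\rangle\psi$ is in $T_d$ for some atomic $b$. By Lemma \ref{lem:values}(i), $T_{d+1}$ is a subset of $T_d$ that omits its longest members. So $|T_d|\le k-d$ for $d\le k$.

Let $\phi$ hold at $s_0$ in $\mathcal{M}$. We build layers $S_0,\dots,S_k$, starting with $S_0=\{s_0\}$. For each $s\in S_d$, each $b$, and each demand of a $b$-formula in $T_d$ that holds at some $b$-successor of $s$, pick one such successor. Group the picked states by the values they give to $T_{d+1}$, and let $S_{d+1}$ contain one representative of each group. Put a $b$-edge from $s$ to the representative of each $b$-successor picked for $s$.

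Take the disjoint union of the layers, with these edges and the inherited valuations. By Lemma \ref{lem:values}, using downward induction on $d$ and then induction on length, members of $T_d$ keep their values at the states of layer $d$. So $\phi$ still holds at $s_0$.

We have $|S_d|\le\min\{(2k)^d,4^{k-d}\}$. The first term increases with $d$, the second decreases, and they are equal at $d=2k/\log(8k)$.
\end{proof}

\begin{lemma}\label{lem:locallow}
Let $w\ge1$, $r\ge2$ and $m=r^2$. There is a satisfiable $\mathbf{BK}$ formula with at most $(w+1)m+O(w4^w+wr\log(wm))$ subformulas whose models all have at least $4^{wm}$ states.
\end{lemma}
\begin{proof}
Take atoms $p_1,\dots,p_w$. Let $Z_i$ be the vector of the $2w$ bits $X^{p_j}_i,Y^{p_j}_i$, and let $|Z_i|$ be its number of ones. We use a controller with a time counter and two accumulators $A$ and $B$, all initially zero and wide enough not to overflow in $m+2r$ steps. At times $1,\dots,m$ it adds $|Z_m|$ to $A$. At times $m+1,\dots,m+r$ it adds $\sum_{0\le j<r}|Z_{jr}|$ to $B$. This takes $O(\log(wm))$ bits of memory and $O(wr\log(wm))$ gates. Put
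\begin{align*}
\psi&=\mathit{ctl}\land(\text{time}=m+r+1\to A=B)\land\bigwedge_{z\in\{0,1\}^{2w}}\D(Z_m=z),\\
\phi&=\mathit{start}\land\bigwedge_{0\le i<r}\B^i\bigwedge_{0\le j\le r+1}\B^{jr}\psi,
\end{align*}
where the equations stand for the evident Boolean formulas. Thus $\phi$ requires $\psi$ at the end of every path of length less than $m+2r$.

The chains $\D^ip_j$ contribute $w(m+1)$ subformulas, and the rest of $\psi$ together with $\mathit{start}$ contributes $O(w4^w+wr\log(wm))$. The boxes and conjunctions above $\psi$ contribute $m+O(r)$.

Along any path $s_0,s_1,\dots$, for $0\le j<r$ and $1\le i\le r$, the Shift Lemma gives the bitwise inequalities
\begin{equation}\label{eq:sandwich}
Z_{jr}(s_{m+i})\le Z_{jr+i}(s_m)\le Z_m(s_{jr+i}).
\end{equation}
The index $jr+i$ runs through $1,\dots,m$. So the weights of the left-hand terms add up to the final value of $B$, and those of the right-hand terms to the final value of $A$.

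For satisfiability, take as states all pairs of a sequence $z_0,\dots,z_m\in\{0,1\}^{2w}$ and a memory content. The successors of a state carry any shift of its sequence and the updated memory. Interpret each $p_j$ by Lemma \ref{lem:shift}(ii). Equality holds in \eqref{eq:sandwich} on every path, so $\phi$ holds at every state with the initial memory.

Conversely, let $\phi$ hold at $s_0$ in any model, and choose any $z_1,\dots,z_m\in\{0,1\}^{2w}$. The diamonds in $\psi$ supply a path of length $m+r+1$ with $Z_m(s_t)=z_t$ for $1\le t\le m$. At its end $A=B$, which forces equality in \eqref{eq:sandwich}. Hence $Z_t(s_m)=z_t$ for $1\le t\le m$, and the $4^{wm}$ choices give distinct states $s_m$.
\end{proof}

\begin{theorem}
Among satisfiable iteration-free formulas whose closure has at most $k$ members, the largest size of a smallest model is $4^{k-(2+o(1))k/\log k}$. The same holds for $\mathbf{BK}$ formulas.
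\end{theorem}
\begin{proof}
The upper bound is Lemma \ref{lem:localup}. For the lower bound, apply Lemma \ref{lem:locallow} with $w=\lfloor\frac12\log k-2\log\log k\rfloor$ and the largest square $m$ such that $(w+1)m\le k-k/\log^2k$. The error term in that lemma is $O(k/\log^3k)$, so for large $k$ there are at most $k$ subformulas. Also $(w+1)m=k-O(k/\log^2k)$, whence $m=(2+o(1))k/\log k$ and $wm=k-(2+o(1))k/\log k$.
\end{proof}

\section{Conclusion}
Measured by the size of the closure, the small model theorems of Sedl\'ar for $\mathbf{BPDL}$ and of Fischer and Ladner for $\mathbf{PDL}$ can be improved by at most a constant factor. For iteration-free $\mathbf{BPDL}$, the possible saving is a factor of $k^{1/2+o(1)}$ for global consequence and $4^{(2+o(1))k/\log k}$ for satisfiability.

Two quantitative questions remain. The constant in Theorem \ref{thm:main} is very small, because every formula used to describe $\pi$ costs a factor of four, and we do not know the best constant. Theorems \ref{thm:globalup} and \ref{thm:globallow} differ by a polylogarithmic factor in $k$, which comes from the controller of the clock. We do not know whether that factor can be removed.

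\appendix
\section{Proof of the Counter Lemma}\label{app:counter}
We start executions of $\pi$ at time $-L$, so that the first step visits cell $h$. A moment is a \emph{checkpoint} $(i,v)$ if the head is on cell $n$, track $X$ contains $C_i$ and track $Y$ contains the number $v$. From a checkpoint we number the steps $1,2,\dots$, so that step $j$ visits cell $j$ modulo $n$.

\subsection{Every execution is long}
Call a state \emph{quiet} if $Y_i=0$ there for $h<i\le n$. That is, the $L-1$ cells ending at the head contain $0$ on track $Y$. A step that writes $0$ on track $Y$ preserves quietness.

\begin{lemma}\label{lem:timer}
An execution of a timed program from a quiet state takes exactly $L$ steps and ends in a quiet state.
\end{lemma}
\begin{proof}
Let the path be $s_0,\dots,s_m$, where $m\ge1$. The final test gives $Y_h(s_m)=1$, and all steps but the first write $0$ on track $Y$. If $m<L$, then $Y_h(s_m)\le Y_{h+m}(s_0)=0$. If $m>L$, then $Y_h(s_m)\le Y_n(s_{m-L+1})=0$. So $m=L$, and the last $L-1$ steps leave a quiet state.
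\end{proof}

\begin{lemma}\label{lem:pass}
An execution of $\mathsf{inc}$, $\mathsf{full}$, $\mathsf{clear}$ or $\mathsf{stop}$ from a checkpoint $(i,v)$ takes a positive multiple of $n$ steps and ends at a checkpoint $(i',v')$ with $i'\le i$. Moreover:
\begin{enumerate}
\item for $\mathsf{inc}$, $v'\le v+1$;
\item for $\mathsf{full}$, $v=2^n-1$ and $v'=0$;
\item for $\mathsf{clear}$, $v'=0$;
\item for $\mathsf{stop}$, if $v=0$ then $i\ge N$.
\end{enumerate}
\end{lemma}
\begin{proof}
There is at least one step. Every step satisfies $\kappa$, so no bit of track $X$ increases. By \eqref{eq:mu}, a run ends at the head when the execution finishes. It is also a run of $C_i$, so it is the marker. Hence the head is on cell $n$ and track $X$ contains a codeword bitwise at most $C_i$. In particular every cell has been visited, which gives (ii) and (iii).

For (i), let step $j$ be the one given by $\{\kappa\}_1$. The earlier steps read $1$ and write $0$ on track $Y$, so they visit no cell twice and $j\le n+1$. The later steps increase no bit. If $j=n+1$, then $v'\le1$. Otherwise the lowest $j-1$ bits of $v$ are ones, and $v'$ is at most the number obtained by clearing these bits and setting bit $j$. That number is at most $v+1$.

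For (iv), $\mathsf{top}$ starts in a quiet state, so it takes $L$ steps. Two more steps bring the head to cell $n$. Hence the first step of $\mathsf{top}$ visits cell $n-L-1$. It reads $1$ on track $X$, so $C_i$ has $1$ in that cell.
\end{proof}

\begin{lemma}\label{lem:next}
An execution of $\mathsf{next}$ from a checkpoint $(i,0)$ ends at a checkpoint $(i',v')$ with $i'\le i+1$.
\end{lemma}
\begin{proof}
All steps outside $\mathsf{block}$ and $\mathsf{flip}$ write $0$ on track $Y$. By Lemma \ref{lem:timer} and induction, each use of these two programs starts in a quiet state and takes $L$ steps. The rest of the proof concerns track $X$. Let $U=C_i$, let $U'$ be the final content, and let step $j\ge2$ be the first step of $\mathsf{flip}$.

Only step $j$ can increase a bit. Step $j-1$ writes $0$, and so does step $j+d$ for some $1\le d<L$. Cells $j-1$ and $j+d$ differ from cell $j$ modulo $n$, so they contain $0$ in $U'$. Thus no run of $U'$ contains cell $j$, and every run of $U'$ is a run of $U$. By \eqref{eq:mu}, $U'$ is a codeword and the head ends on cell $n$.

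In particular, cell $j$ is outside the marker. No earlier step visits the marker either, since it would leave a $0$ that is never restored. So $j\le n-L$, and
\[ U'\le W=0^{j-1}\,1\,U_{j+1}\cdots U_n. \]

Suppose that some codeword $C$ satisfies $U<C<U'$. As $U<C<W$, the word $C$ agrees with $U$ above cell $j$, and $C_j=U_j=0$. Let $e$ be the highest cell in which $C$ and $U$ differ. Then $U_e=0$, $C_e=1$ and $2\le e<j$. Step $e$ reads $0$, so it must be the first step of a $\mathsf{block}$. The other steps of that block read $1$ in cells $e+1,\dots,e+L-1$, all of which are below $j$. These cells contain $1$ in $U$ and hence in $C$. So $C$ has a run starting at $e$, different from the marker, a contradiction. Therefore $i'\le i+1$.
\end{proof}

Now take an execution of $\pi$ from a tape of zeros. By Lemma \ref{lem:timer}, $\mathsf{init}$ visits exactly the cells $h,\dots,n$. The test $\mu$ then ensures that track $X$ contains $C_0$, and $\mathsf{clear}$ leads to the checkpoint $(0,0)$.

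By Lemmas \ref{lem:pass} and \ref{lem:next}, a round of the outer loop leads from a checkpoint $(i,0)$ to a checkpoint $(i',0)$ with $i'\le i+1$. It contains at least $2^n-1$ executions of $\mathsf{inc}$ and one of $\mathsf{full}$, so it takes at least $n2^n$ steps. By Lemma \ref{lem:pass}(iv) there are at least $N$ rounds. The total is at least $Nn2^n>4^n/64$, by \eqref{eq:N}. This proves Lemma \ref{lem:counter}(i). \qed

\subsection{An execution exists}
We use paths of $\mathcal{B}_n$ that avoid $\infty$. On these, any bits can be written and nothing is lost. The final test of a timed program therefore succeeds after $L$ steps. The test $\mu$ succeeds whenever a run ends at the head: writing ones on both tracks keeps $X_h$ true and leads to the all-ones state, and from there to $\infty$, where $[a^{*}]X_h$ holds.

So $\mathsf{init};\mu?;\mathsf{clear}$ can lead from the all-zero state to the checkpoint $(0,0)$. In $n$ steps each, $\mathsf{inc}$ can lead from $(i,v)$ to $(i,v+1)$ when $v<2^n-1$, $\mathsf{full}$ from $(i,2^n-1)$ to $(i,0)$, and $\mathsf{clear}$ from $(i,v)$ to $(i,0)$. From $(N,0)$ we can execute $\mathsf{stop}$ by starting $\mathsf{top}$ on cell $n-L-1$. It remains to show that, for $i<N$, $\mathsf{next}$ can lead from $(i,0)$ to some checkpoint $(i+1,v)$.

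Let $U=C_i$ and $U'=C_{i+1}$, and let $j$ be the highest cell in which they differ. Then $2\le j\le n-L-1$, $U_j=0$ and $U'_j=1$. Erasing ones outside the marker preserves codewords, so $U'$ has only zeros below cell $j$.

Suppose that $2\le e<j$ and $U_e=0$. The word $0^{e-1}1U_{e+1}\cdots U_n$ lies strictly between $U$ and $U'$, so it is not a codeword. It therefore has a run that is not a run of $U$, and this run contains cell $e$. Cells $e-1$ and $j$ contain $0$, so the run is $e,\dots,e+L-1$ and it ends below $j$. Thus every zero of $U$ in cells $2,\dots,j-1$ is followed, within these cells, by $L-1$ ones.

It follows that $U_2\cdots U_{j-1}$ is a concatenation of words $1$ and $01^{L-1}$, and the loop in $\mathsf{next}$ can erase exactly these cells. Then $\mathsf{flip}$ sets cell $j$. As $U'$ is a codeword, one of the next $L-1$ cells already contains $0$, and $\mathsf{flip}$ can write its zero there. Copying the remaining cells up to $n$ produces $U'$. This proves Lemma \ref{lem:counter}(ii). \qed

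\section{Proof of the Clock Lemma}\label{app:clock}
Write $Z_i=(X^q_i,Y^q_i)$. At time $t$ the digit $Z_0(s_t)$ is \emph{read} and the digit $Z_\ell(s_t)$ is \emph{written}. \emph{Pass} $v$ consists of the times $v\ell,\dots,v\ell+\ell-1$. We use a controller with inputs $Z_0$ and $Z_\ell$ that stores:
\begin{itemize}
\item the time modulo $\ell$, a flag for pass $0$, and a carry bit;
\item the numbers of $1$-bits read and written so far in the current pass;
\item the number of $1$-bits written in the previous pass.
\end{itemize}
The carry is $1$ at the beginning of a pass, and it remains $1$ as long as the digits read equal $3$. The formula $\mathit{start}$ specifies the memory at the beginning of pass $0$. The formula $\mathit{clk}$ is the conjunction of $\mathit{ctl}$ and three conditions:
\begin{itemize}
\item in pass $0$, the digit written is $0$;
\item in later passes, the digit written is the digit read plus the carry, modulo $4$;
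\item at the last step of a later pass, the number of $1$-bits read in that pass, including this step, equals the number written in the previous pass.
\end{itemize}
The formula $\mathit{tick}$ says that this is the last step of a later pass, the carry is $1$ and the digit read is $3$. All of this takes $O(\log\ell)$ bits and gates. Together with the chain $\D^iq$, $i\le\ell$, there are $\ell+O(\log\ell)$ subformulas.

For (i), let $v\ge1$ and $0\le i<\ell$. The Shift Lemma gives, bitwise,
\[ Z_0(s_{v\ell+i})\le Z_i(s_{v\ell})\le Z_\ell(s_{(v-1)\ell+i}). \]
Summed over $i$, the outer terms have equally many $1$-bits by the third condition, so equality holds throughout. Hence the number written in pass $v-1$ is both the reading of $s_{v\ell}$ and the number read in pass $v$. By the first two conditions and induction, pass $v$ writes $v\bmod4^\ell$. So $\mathit{tick}$ holds exactly at the ends of the passes whose numbers are positive multiples of $4^\ell$.

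For (ii), choose the values of $q$ so that pass $0$ reads $0$ and each pass $v\ge1$ reads $(v-1)\bmod4^\ell$. On this frame the digit written at time $t$ is the digit read at time $t+\ell$. Let the memory evolve from its initial content by the update function. Then $\mathit{ctl}$ and the three conditions hold everywhere. \qed

\end{document}
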